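\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\unadj}{\mathrm{unadj}}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\title{A Two-Point Proof of the Precision-Gain Identity for Covariate
Adjustment in Clinical Trials with Binary Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Baseline covariates can sharpen the estimate of a marginal treatment
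effect in a randomized trial, but only up to a limit. For binary endpoints,
Hammerschmied, Stock, and Schnuerch express this limit as the variance of a
linear combination of the two conditional risk functions. The substance of
their identity is that no regular estimator gains more, and existing
derivations take this from semiparametric efficiency theory. We give a short
proof that needs none of that theory. One conditional-mean equation both
evaluates the gain and produces a second randomized trial close to the true
one. The Cauchy--Schwarz inequality, applied to these two trials, shows that
the gain cannot be exceeded. The proof uses no tangent space, likelihood
expansion, or contiguity, and it covers regular estimators that are not
asymptotically linear. We also give short proofs of the two propositions on
which the same authors base their calibration algorithm.
\end{abstract}

\section{Introduction}

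In a randomized trial, treatment is independent of the baseline covariates.
Any observed covariate imbalance is therefore noise, and subtracting a suitable
measure of it from an unadjusted estimator reduces the variance. Computing the
reduction for a particular adjustment is easy. It is harder to show that no
other use of the covariates could do better.

\citet{HSS2026} call the largest possible first-order reduction the
\emph{precision-gain potential}. Their main result, Proposition~1, evaluates it
for every allocation probability and every differentiable function of the two
marginal risks, extending a formula of \citet{Moore2009}. Their proof quotes
the efficient influence functions of the two risks, computes the adjusted and
unadjusted covariance matrices, and subtracts. Optimality and attainability are
contained in the quoted result.

The shortest earlier route that we know is the augmentation approach of
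\citet{Tsiatis2008} and \citet{ZTD2008}. One first shows that every regular,
asymptotically linear estimator is equivalent to an augmented unadjusted
estimator, and then finds the best augmentation by projection. For estimands
$g(\mu_1)-g(\mu_0)$, the identity is obtained by taking the zero augmentation
in \citet[Proposition~1]{Zhang2024}. \citet[Theorem~3]{Najmi2026} treat general
differentiable estimands, optimizing within a specified class of adjusted
estimators. The projection is short, but the passage to all regular,
asymptotically linear estimators is not. It requires the tangent space of the
model and the relation between influence functions and scores, which is usually
derived from Le Cam's contiguity theory \citep{Tsiatis2006,vdV1998}. See also
\citet{Hahn1998} and the recent exposition of \citet[Section~8.4]{Nabi2026}.

Our argument draws on a more elementary line of work. Reducing a problem to its
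hardest one-dimensional submodel goes back to \citet{Stein1956}, and linear
perturbations of the density are a standard choice of submodel
\citep[Section~3.3]{Kennedy2022}. The closest precedent for our lower bound is
\citet{Gill1995}, who bound the limiting variance of a regular estimator by
means of a finite-sample inequality, that of van Trees. We follow their plan
with the two-point inequality of \citet{Hammersley1950} and
\citet{Chapman1951} in its place, which removes the prior distribution and the
integration by parts.

This article combines these classical ideas into a complete proof of the
identity whose most advanced ingredient is the central limit theorem.
Section~\ref{sec:example} shows the mechanism in an example.
Section~\ref{sec:identity} states the identity and explains what the proof
saves. Section~\ref{sec:calibration} treats the two calibration results of
\citet{HSS2026}. The Appendix contains all proofs, beginning with the main one.

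\section{Motivating Example}
\label{sec:example}

Let the covariate $X$ and the treatment $A$ be independent fair coin flips, and
let the binary outcome $Y$ have risk $1/4+X/2$ in both arms. To first order,
the unadjusted risk difference is the sample mean of $U=(2A-1)(2Y-1)$, which
has variance $1$.

To show that this variance cannot be reduced, one would look for a nearby trial
that has a different effect but is hard to tell apart from the true one. The
natural candidate multiplies the probability of each observation by $1+sU$,
with $s$ small. However, the probability of treatment then becomes $1/2+s/4$
when $X=1$ and $1/2-s/4$ when $X=0$. The candidate violates the randomized
design, so an estimator need not perform well under it.

Now replace $U$ by
\[
D=U-(A-1/2)(2X-1),\qquad \E(D^2)=3/4.
\]
Multiplying the probabilities by $1+sD$ preserves the randomization and shifts
the risk difference by $3s/4$. Comparing this trial with the true one will show
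that no regular estimator has asymptotic variance below $3/4$. Conversely,
subtracting the sample mean of $(A-1/2)(2X-1)$ from the unadjusted estimator
achieves $3/4$. Thus the term that restores randomization in the perturbed
trial is also the best covariate adjustment. The same holds in general.

\section{The Limit of Precision Gain From Covariate Adjustment}
\label{sec:identity}

\subsection{The Identity for Regular Estimators}

We work in the setting of \citet{HSS2026}. The data are $n$ independent copies
of $(X,A,Y)$ with law $P$. Here $X\in\R^d$, the potential outcomes $Y^0,Y^1$
are binary, and $Y=Y^A$. The treatment $A\in\{0,1\}$ is independent of
$(X,Y^0,Y^1)$, and $\pi=P(A=1)\in(0,1)$ is known. Write $\pi_1=\pi$,
$\pi_0=1-\pi$, and
\[
\mu_a=\E(Y^a)=\E(Y\mid A=a),\qquad
p_a(X)=\E(Y^a\mid X)=\E(Y\mid X,A=a),
\]
where $p_a$ is a fixed version with values in $[0,1]$.

The design allows exactly the observed-data laws in
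\[
\M=\{Q:\ Q(A=1\mid X)=\pi\ \text{ $Q$-almost surely}\}.
\]
Indeed, any such $Q$ arises by drawing $X$, drawing each $Y^a$ from
$Q(Y\in\cdot\mid X,A=a)$, and drawing $A$ independently. For a measurable
$f:\R^2\to\R$, the estimand is $\psi(Q)=f\{\mu_1(Q),\mu_0(Q)\}$, where
$\mu_a(Q)=\E_Q(\one_{\{A=a\}}Y)/\pi_a$. Quantities that do not display a law
refer to $P$.

We use the usual notion of regularity \citep[Section~25.3]{vdV1998}. A
\emph{smooth path} is a family $(P_s)_{|s|<\varepsilon}$ in $\M$ with $P_0=P$
whose root density is differentiable in $L^2$ at $s=0$. An estimator $T_n$ is
\emph{regular} at $P$ with limit $Z$ if, for every smooth path and every
$t\in\R$,
\begin{equation}
\sqrt n\,\{T_n-\psi(P_{t/\sqrt n})\}\overset{d}{\longrightarrow}Z
\quad\text{under sampling from }P_{t/\sqrt n}.
\label{eq:regular}
\end{equation}
Its asymptotic variance is $\Var(Z)$, taken to be infinite if
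$\E(Z^2)=\infty$. An estimator is \emph{asymptotically linear} if $T_n-\psi$
equals, up to $o_p(n^{-1/2})$, the sample mean of a centered,
square-integrable function of $(X,A,Y)$.

Let $\hat\mu_a$ be the outcome mean in arm $a$ (zero if the arm is empty), and
let $\nu_{\unadj}$ be the asymptotic variance of
$\hat\psi_{\unadj}=f(\hat\mu_1,\hat\mu_0)$. Let $\nu^\star_{\mathrm{adj}}$ be
the least asymptotic variance among regular, asymptotically linear estimators.
The absolute and relative precision-gain potentials are
\[
\mathcal G^{\mathrm{abs}}_{\pi,\psi}(X)=\nu_{\unadj}-\nu^\star_{\mathrm{adj}},
\qquad
\mathcal G^{\mathrm{rel}}_{\pi,\psi}(X)
=1-\nu^\star_{\mathrm{adj}}/\nu_{\unadj},
\]
the latter being defined when $\nu_{\unadj}>0$.

\begin{prop}[Precision-Gain Identity]
\label{prop:identity}
Suppose that $f$ is differentiable at $(\mu_1,\mu_0)$ with gradient
$(f_1,f_0)$. Then
\[
\mathcal G^{\mathrm{abs}}_{\pi,\psi}(X)
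=\Var\left(\sqrt{\frac{1-\pi}{\pi}}\,f_1p_1(X)
-\sqrt{\frac{\pi}{1-\pi}}\,f_0p_0(X)\right),
\]
and $\mathcal G^{\mathrm{rel}}_{\pi,\psi}(X)$, whenever defined, is this
variance divided by
\[
\nu_{\unadj}=f_1^2\frac{\Var(Y^1)}{\pi}+f_0^2\frac{\Var(Y^0)}{1-\pi}.
\]
Moreover, $\nu^\star_{\mathrm{adj}}$ is attained, and no regular estimator,
whether asymptotically linear or not, has a smaller asymptotic variance.
\end{prop}

The two formulas are Proposition~1 of \citet{HSS2026}. The extension to all
regular estimators is normally deduced from the convolution theorem. Here it
comes at no cost, because the lower bound never uses asymptotic linearity.

The estimator that attains the bound in our proof uses a fixed adjustment
function chosen to suit $P$, which is all that the definition of
$\nu^\star_{\mathrm{adj}}$ requires. For completeness, we also verify the
familiar fact that this function can be learned from the data.

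\begin{coro}[Attainment Without Knowledge of the Risk Functions]
\label{coro:adaptive}
There is an estimator, depending only on the data, $f$, and $\pi$, that is
regular and asymptotically linear with asymptotic variance
$\nu^\star_{\mathrm{adj}}$ at every $P\in\M$ for which $f$ is differentiable at
$(\mu_1,\mu_0)$.
\end{coro}

\subsection{Why Two Trials Suffice}

As in the example, let $U$ be the linearization of the unadjusted estimator.
We choose $b(X)$ so that $D=U-(A-\pi)b(X)$ has the same conditional mean in
both arms, that is,
\[
\E\{(A-\pi)D\mid X\}=0.
\]
This equation is used twice. First, it makes the two parts of $U$ orthogonal.
The gain is then the second moment of $(A-\pi)b(X)$, which is already the
variance in Proposition~\ref{prop:identity}. No covariance matrix is needed.

Second, it says that $(1+sD)\,dP$ is again a randomized trial. The randomization
constraint is linear in the law, and $D$ is bounded because the endpoint is
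binary. The perturbed law therefore lies exactly in the model, and there is no
need to describe the other directions in which $P$ could move. For
$s=t/\sqrt n$, the likelihood ratio of the two trials has variance exactly
$\{1+t^2\E(D^2)/n\}^n-1$. This formula and the Cauchy--Schwarz inequality take
the place of the likelihood expansion and Le Cam's lemmas.

\section{Prognostic Strength Along the Calibration Path}
\label{sec:calibration}

To design simulation studies, \citet{HSS2026} scale the coefficients of a
logistic model while holding the marginal risks fixed. Their two results on
this path concern one arm at a time, so we drop the arm index. Let
$\eta=\eta(X)$ be a real-valued score and let $0<\mu<1$. For $\lambda\in\R$,
put
\[
r_\lambda(z)=\expit\{\alpha(\lambda)+\lambda z\},
\qquad\text{where}\quad \E\{r_\lambda(\eta)\}=\mu
\]
and $\expit(u)=1/(1+e^{-u})$. The intercept $\alpha(\lambda)$ exists and is
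unique, because $\E\{\expit(\alpha+\lambda\eta)\}$ increases continuously and
strictly from $0$ to $1$ with $\alpha$. The relative marginal prognostic
strength is
$\mathcal S_\lambda=\Var\{r_\lambda(\eta)\}/\{\mu(1-\mu)\}$.

\begin{prop}[Monotonicity]
\label{prop:monotone}
If $\eta$ is nondegenerate, then $\lambda\mapsto\mathcal S_\lambda$ is strictly
increasing on $[0,\infty)$. If $\eta$ is integrable, this map is differentiable
on $\R$.
\end{prop}

This is Proposition~2 of \citet{HSS2026}, except that monotonicity no longer
requires integrability. They compute the derivative and determine its sign. We
use only that two risk curves on the path cross once, which is the idea behind
the cut criterion of \citet{Karlin1963}. For differentiability we keep their
implicit-function argument.

\begin{prop}[Limiting Value]
\label{prop:limit}
Let $c\in\R$ satisfy $\P(\eta>c)\le\mu\le\P(\eta\ge c)$. Put
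$q=\{\mu-\P(\eta>c)\}/\P(\eta=c)$, with $q=0$ if $\P(\eta=c)=0$, and
$r_\infty(z)=\one_{\{z>c\}}+q\one_{\{z=c\}}$. As $\lambda\to\infty$,
$r_\lambda(\eta)\to r_\infty(\eta)$ almost surely, and
\[
\mu(1-\mu)\,\mathcal S_\lambda=\Var\{r_\lambda(\eta)\}
\longrightarrow\P(\eta>c)+q^2\,\P(\eta=c)-\mu^2.
\]
Moreover, if $\eta'$ is an independent copy of $\eta$, then for every
$\lambda\ge0$,
\begin{equation}
\E|r_\lambda(\eta)-r_\infty(\eta)|
\le2\left[\E\left\{e^{-\lambda(\eta'-\eta)}\one_{\{\eta<\eta'\}}\right\}
\right]^{1/2}.
\label{eq:rate}
\end{equation}
\end{prop}

The limits are Proposition~3 of \citet{HSS2026}. Their proof follows the
threshold $-\alpha(\lambda)/\lambda$ and distinguishes cases according to
whether $c$ is unique. In the proof of \eqref{eq:rate} the intercept cancels,
so neither step is needed.

\section{Discussion}

Our main contribution is a proof of the precision-gain identity that includes
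its optimality claim and stays within elementary probability. The optimal
augmentation, the least favorable direction, and the two-point inequality are
all known. What the proof shows is that, for a binary endpoint in a randomized
trial, they suffice without the theory in which the first two are usually
embedded. Our second contribution is a pair of short arguments for the
calibration path, which remove a moment assumption from the monotonicity
statement and add an explicit error bound to the limit.

The argument has two limitations. First, it bounds the variance of the limit
law but does not give the finer description provided by the convolution
theorem. Second, it uses boundedness of the outcome. The proof of
Proposition~\ref{prop:identity} applies equally to any bounded endpoint, but
for an unbounded one $1+sD$ may be negative and a further approximation would
be needed. Neither limitation affects the identity for binary endpoints.

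\clearpage
\appendix
\section*{Appendix}

\section{The Limit of Precision Gain}

\subsection{Proof of Proposition~\ref{prop:identity} (Precision-Gain Identity)}

\begin{proof}
Define the bounded functions
\[
U=\frac{f_A}{\pi_A}(Y-\mu_A),\qquad
b(X)=\frac{f_1}{\pi_1}\{p_1(X)-\mu_1\}-\frac{f_0}{\pi_0}\{p_0(X)-\mu_0\},
\qquad D=U-(A-\pi)b(X),
\]
all of which have mean zero, and put $\sigma^2=\E(D^2)$. We evaluate
$\E(U^2)-\sigma^2$ and then show that $\nu_{\unadj}=\E(U^2)$ and
$\nu^\star_{\mathrm{adj}}=\sigma^2$.

\medskip\noindent\textbf{The gain.}
Since $b(X)=\E(U\mid X,A=1)-\E(U\mid X,A=0)$,
\begin{equation}
\E\{(A-\pi)D\mid X\}
=\pi_1\pi_0\{\E(D\mid X,A=1)-\E(D\mid X,A=0)\}=0.
\label{eq:key}
\end{equation}
Thus $D$ is orthogonal to $(A-\pi)b(X)$, and
$\E(U^2)-\sigma^2=\Var\{\sqrt{\pi_1\pi_0}\,b(X)\}$. This is the variance in the
statement, while $\E(U^2)=\sum_af_a^2\Var(Y^a)/\pi_a$.

\medskip\noindent\textbf{The variance $\sigma^2$ is attained.}
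Take any smooth path. For $|g|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\E_{P_s}(g)-\E(g)|\le2\,\bigl\|\sqrt{dP_s}-\sqrt{dP}\bigr\|_2=O(|s|).
\label{eq:tv}
\end{equation}
In particular, $\mu_a(P_s)-\mu_a=O(|s|)$. Because $P_s\in\M$, we have
$\E_{P_s}(D)=\E_{P_s}(U)=\sum_af_a\{\mu_a(P_s)-\mu_a\}$. Differentiability of
$f$ therefore yields
\begin{equation}
\psi(P_s)=\psi+\E_{P_s}(D)+o(|s|).
\label{eq:expansion}
\end{equation}
Now sample from $Q_n=P_{t/\sqrt n}$. Write bars for sample means and
$\hat\pi_a$ for the fraction of observations in arm $a$. By \eqref{eq:tv} and
Chebyshev's inequality, $\hat\pi_a-\pi_a$ and $\hat\mu_a-\mu_a$ are
$O_p(n^{-1/2})$. As $\bar U=\sum_a(\hat\pi_a/\pi_a)f_a(\hat\mu_a-\mu_a)$, it
follows that $\hat\psi_{\unadj}=\psi+\bar U+o_p(n^{-1/2})$, and so
\[
\hat\psi_b:=\hat\psi_{\unadj}-\frac1n\sum_{i=1}^n(A_i-\pi)b(X_i)
=\psi+\bar D+o_p(n^{-1/2}).
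\]
The case $t=0$ shows that $\nu_{\unadj}=\E(U^2)$ and that $\hat\psi_b$ is
asymptotically linear. For any $t$, \eqref{eq:expansion} gives
\[
\sqrt n\,\{\hat\psi_b-\psi(Q_n)\}
=\sqrt n\,\{\bar D-\E_{Q_n}(D)\}+o_p(1)
\overset{d}{\longrightarrow}\mathcal N(0,\sigma^2)
\]
by Lindeberg's central limit theorem, since $D$ is bounded and
$\Var_{Q_n}(D)\to\sigma^2$. Hence $\hat\psi_b$ is regular with asymptotic
variance $\sigma^2$.

\medskip\noindent\textbf{No regular estimator does better.}
We may assume $\sigma^2>0$. For small $|s|$, the formula $dP_s=(1+sD)\,dP$
defines a probability law. By \eqref{eq:key},
$\E_{P_s}\{(A-\pi)\one_{\{X\in B\}}\}=0$ for every measurable $B$, so
$P_s\in\M$. The path is smooth because $\sqrt{1+sD}=1+sD/2+O(s^2)$ uniformly,
and \eqref{eq:expansion} becomes $\psi(P_s)=\psi+s\sigma^2+o(|s|)$.

Let $T_n$ be regular with a limit $Z$ of finite variance, and fix $t>0$. By
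\eqref{eq:regular}, $Z_n=\sqrt n\,(T_n-\psi)$ converges in distribution to $Z$
under $P$ and to $Z+t\sigma^2$ under $Q_n=P_{t/\sqrt n}$. Under $P$, the
likelihood ratio $L_n=\prod_{i=1}^n(1+tD_i/\sqrt n)$ has mean $1$ and variance
$(1+t^2\sigma^2/n)^n-1\le e^{t^2\sigma^2}-1$. With
$g_M(z)=\max\{-M,\min(z,M)\}$, the Cauchy--Schwarz inequality gives
\[
\bigl[\E_{Q_n}\{g_M(Z_n)\}-\E\{g_M(Z_n)\}\bigr]^2
=\bigl[\Cov\{L_n,g_M(Z_n)\}\bigr]^2
\le(e^{t^2\sigma^2}-1)\Var\{g_M(Z_n)\}.
\]
Let $n\to\infty$, using that $g_M$ is bounded and continuous. Then let
$M\to\infty$, using dominated convergence. The result is
\[
\Var(Z)\ge\frac{t^2\sigma^4}{e^{t^2\sigma^2}-1},
\]
and the right-hand side tends to $\sigma^2$ as $t\downarrow0$. Hence
$\Var(Z)\ge\sigma^2$, and $\nu^\star_{\mathrm{adj}}=\sigma^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{coro:adaptive} (Attainment Without
Knowledge of the Risk Functions)}

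This is a standard sample-splitting argument, and
Proposition~\ref{prop:identity} does not depend on it. It uses the following
theorem of \citet{Stone1977}. There is a sequence of regression estimators
$\hat r_m$ such that, for every law of $(X,W)$ on $\R^d\times\R$ with
$\E(W^2)<\infty$, the estimator fitted to $m$ independent copies of $(X,W)$
satisfies $\E[\{\hat r_m(X)-\E(W\mid X)\}^2]\to0$. Here $(X,W)$ is independent
of the fitting sample.

\begin{proof}
Apply Stone's estimator to $W=\one_{\{A=a\}}Y/\pi_a$, whose regression on $X$
is $p_a$, using the first $m=\lfloor n^{1/4}\rfloor$ observations. Truncate it
to $[0,1]$ and call the result $\hat p_a$. With
$\hat\mu=(\hat\mu_1,\hat\mu_0)$, $e_1=(1,0)$, and $e_0=(0,1)$, define
\begin{gather*}
\hat f_a=m\{f(\hat\mu+e_a/m)-f(\hat\mu)\},\qquad
\hat R_a=\frac1n\sum_{i>m}(A_i-\pi)\{\hat p_a(X_i)-\hat\mu_a\},\\
\tilde\psi=\hat\psi_{\unadj}-\hat f_1\hat R_1/\pi_1+\hat f_0\hat R_0/\pi_0.
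\end{gather*}
The estimator $\hat\psi_b$ has the same form, with $f_a$ in place of
$\hat f_a$ and $R_a=n^{-1}\sum_{i=1}^n(A_i-\pi)\{p_a(X_i)-\mu_a\}$ in place of
$\hat R_a$. It suffices to show that
$\tilde\psi-\hat\psi_b=o_p(n^{-1/2})$ under $Q_n=P_{t/\sqrt n}$, for every
smooth path and every $t$.

We have $R_a=O_p(n^{-1/2})$. Since $\hat\mu-(\mu_1,\mu_0)=o_p(1/m)$,
differentiability at the single point $(\mu_1,\mu_0)$ gives
$\hat f_a=f_a+o_p(1)$. It remains to bound
\begin{align*}
\hat R_a-R_a
={}&\frac1n\sum_{i>m}(A_i-\pi)(\hat p_a-p_a)(X_i)
-\frac{\hat\mu_a-\mu_a}{n}\sum_{i>m}(A_i-\pi)\\
&-\frac1n\sum_{i\le m}(A_i-\pi)\{p_a(X_i)-\mu_a\}.
\end{align*}
The second term is $O_p(1/n)$, and the third is at most $m/n$ in absolute
value. Given the first $m$ observations, the summands of the first term are
independent and centered. Its second moment is therefore at most
$n^{-1}\E_{Q_n}\{(\hat p_a-p_a)^2(X_{m+1})\}$. The integrand takes values in
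$[0,1]$ and depends on $m+1$ observations. Changing their laws from $Q_n$ to
$P$ one at a time alters its expectation by $O(m/\sqrt n)=o(1)$, by
\eqref{eq:tv}. Under $P$, the expectation tends to zero by Stone's theorem.
Thus $\hat R_a-R_a=o_p(n^{-1/2})$, as required.
\end{proof}

\section{Prognostic Strength Along the Calibration Path}

\subsection{Proof of Proposition~\ref{prop:monotone} (Monotonicity)}

\begin{proof}
Let $0\le\lambda<\kappa$. For some $z_0\in\R$ we have
$\logit r_\kappa(z)-\logit r_\lambda(z)=(\kappa-\lambda)(z-z_0)$, so
$r_\kappa(z)-r_\lambda(z)$ has the sign of $z-z_0$. The sum
$w=r_\kappa+r_\lambda$ is strictly increasing, so $w(z)-w(z_0)$ has that sign
too. Since $r_\kappa(\eta)$ and $r_\lambda(\eta)$ have the same mean,
\[
\Var\{r_\kappa(\eta)\}-\Var\{r_\lambda(\eta)\}
=\E\bigl[\{r_\kappa(\eta)-r_\lambda(\eta)\}\{w(\eta)-w(z_0)\}\bigr].
\]
This is positive for nondegenerate $\eta$, because then $\P(\eta\ne z_0)>0$.

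If $\eta$ is integrable, the functions
$F_k(\alpha,\lambda)=\E[\{\expit(\alpha+\lambda\eta)\}^k]$, $k=1,2$, are
continuously differentiable by dominated convergence, with majorant
$1+|\eta|$. As $\partial_\alpha F_1>0$, the implicit function theorem shows
that $\alpha(\lambda)$ is differentiable. Hence so is
$\Var\{r_\lambda(\eta)\}=F_2\{\alpha(\lambda),\lambda\}-\mu^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit} (Limiting Value)}

\begin{proof}
Let $\lambda\ge0$ and $\Delta_\lambda=r_\lambda-r_\infty$. By construction,
$q\in[0,1]$ and $\E\{r_\infty(\eta)\}=\mu$. The positive and negative parts of
$\Delta_\lambda(\eta)$ therefore have a common mean $\delta_\lambda$. If
$\Delta_\lambda(z)>0>\Delta_\lambda(z')$, then $z\le c\le z'$ and $z\ne z'$,
so $z<z'$. Using $\expit(u)\le e^u$ and $1-\expit(u)\le e^{-u}$, we obtain
\[
\Delta_\lambda^+(z)\,\Delta_\lambda^-(z')
\le r_\lambda(z)\{1-r_\lambda(z')\}\one_{\{z<z'\}}
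\le e^{-\lambda(z'-z)}\one_{\{z<z'\}}.
\]
At $(z,z')=(\eta,\eta')$, the left-hand side has expectation
$\delta_\lambda^2$. Since $\E|\Delta_\lambda(\eta)|=2\delta_\lambda$, this
proves \eqref{eq:rate}, and $\delta_\lambda\to0$ by dominated convergence.

To obtain almost sure convergence, let $I_z$ be $[z,c)$, $\{c\}$, or $(c,z]$
according as $z<c$, $z=c$, or $z>c$. Because $r_\lambda$ is nondecreasing,
$|\Delta_\lambda|\ge|\Delta_\lambda(z)|$ on $I_z$, and hence
\[
|\Delta_\lambda(z)|\,\P(\eta\in I_z)\le2\delta_\lambda\longrightarrow0.
\]
Thus $\Delta_\lambda(z)\to0$ unless $I_z$, which contains $z$, is null for the
law of $\eta$. These intervals are nested on each side of $c$, so the union of
the null ones equals the union of countably many of them and is itself null.
Therefore $r_\lambda(\eta)\to r_\infty(\eta)$ almost surely. The limit of the
variance follows by bounded convergence.
\end{proof}

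\end{document}
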